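# How Far Lifting Widens a Bottleneck: Sharp Cut Bounds for Oversquashing in Simplicial Message-Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifting a graph to its clique complex is often expected to relieve oversquashing by widening bottlenecks. We determine how much a bottleneck of $m$ edges can carry after lifting. Consider continuous message passing models of width $p\ge2$ and depth $T\ge6(d+1)$ on clique lifts of fixed dimension $d\ge2$. The maximum number of real inputs that can cross the bottleneck, over all graphs and models, is $\Theta(pT\,m^{(d+1)/2})$. It is $\Theta(pT\,m^{d/2})$ for *separable* models, a class containing SIN, CIN and CIN++. For these models, adding triangles leaves the graph bound $O(pTm)$ intact. The main tool is a Kruskal–Katona type theorem for cuts, which is tight up to an absolute constant in every dimension. We also derive consequences for sensitivity, rewiring and ring lifts.

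## 1 Introduction

Topological deep learning often begins by lifting a graph to a complex. Cliques or cycles become cells with features of their own, and messages travel along several adjacency relations (Bodnar et al., 2021a;b; Giusti et al., 2024). One hope is that the new cells relieve oversquashing, the loss that occurs when many inputs must pass through a few fixed-size vectors (Alon & Yahav, 2021).

Taha et al. (2025) bound the sensitivity of such models by powers of an influence matrix, and they extend graph rewiring to complexes. They observe that lifting appears to widen bottlenecks. They also note that curvature and algebraic connectivity may not measure this effect, because lifting adds so many cells (their Appendices D.1 and D.2). They leave a direct comparison between a graph and its lift open.

In this paper, we make the comparison by counting how many inputs can cross a cut. For a graph network of width $p$ and depth $T$, a cut with $m$ edges carries $O(pTm)$ (Loukas, 2020). In the $d$-dimensional lift, as many as $\Theta(m^d)$ simplices can straddle the same cut. We show that the usable number is far smaller, whatever the graph looks like on either side.

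**Contributions.**

- **Combinatorial:** A cut with $\binom w2$ edges can be realized in the clique complex by a separator about as large as the complex of a single $w$-clique (Lemma 3.1).
- **Theoretical:** We bound what a cut can carry in every dimension $d\ge2$, and match the bound up to an absolute constant when $p\ge2$ and $T\ge 6(d+1)$ (Theorems 3.2 and 3.3). Under mean aggregation and bounded Jacobians, we obtain a sensitivity bound with the optimal exponent of $m$ (Theorem 3.5 and Proposition 3.6).
- **Practical:** We prove a lower bound on the budget of relational rewiring (Corollary 4.1). For separable models on ring lifts, a cut bound exists exactly when rings have length at most five (Proposition 4.2).

**Related Work.** Appendix A discusses earlier results and the origins of our tools.

Section 2 defines the models and the transfer task. Section 3 states the main results, Section 4 treats rewiring and rings, and Section 5 concludes. All proofs are in Appendix B.

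## 2 Cuts are Communication Channels

### 2.1 Lifts and Message Passing

Let $G$ be a finite simple graph and $d\ge2$. The *clique lift* $\mathcal K_d(G)$ consists of the nonempty cliques with at most $d+1$ vertices. Write $\delta\prec\sigma$ if $\delta$ is $\sigma$ with one vertex removed. Then $\delta$ is a *face* of $\sigma$, and $\sigma$ is a *coface* of $\delta$. Distinct simplices are *lower adjacent* if they share a face, and *upper adjacent* if they share a coface.

We use the model of Taha et al. (2025, Definition 2.5). Each vertex has an input $\mathbf x_v$, and $\mathbf h^{(0)}_\sigma$ is the mean of the inputs on $\sigma$. A layer computes
$$
\mathbf h_\sigma^{(t+1)}=\phi\big(\psi_{\rm id}(\mathbf h^{(t)}_\sigma),\ \mathbf m_{\mathcal B}(\sigma),\ \mathbf m_{\mathcal C}(\sigma),\ \mathbf m_\downarrow(\sigma),\ \mathbf m_\uparrow(\sigma)\big).
$$
The four messages are sums with fixed nonnegative weights:

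- $\mathbf m_{\mathcal B}$ sums $\psi_{\mathcal B}(\mathbf h_\sigma,\mathbf h_\tau)$ over faces $\tau$;
- $\mathbf m_{\mathcal C}$ sums $\psi_{\mathcal C}(\mathbf h_\sigma,\mathbf h_\tau)$ over cofaces $\tau$;
- $\mathbf m_\downarrow$ sums $\psi_\downarrow(\mathbf h_\sigma,\mathbf h_\tau,\mathbf h_{\sigma\cap\tau})$ over lower neighbors $\tau$;
- $\mathbf m_\uparrow$ sums $\psi_\uparrow(\mathbf h_\sigma,\mathbf h_\tau,\mathbf h_{\sigma\cup\tau})$ over upper neighbors $\tau$.

All functions are continuous and may depend on the layer and on the dimension of $\sigma$. We say that $\sigma$ *reads* the simplices appearing in its update. The *depth* $T\ge1$ is the number of layers. The *width* $p$ bounds the dimension of every input, feature and message.

**Definition 2.1 (Separable Model).** A model is *separable* if, for fixed scalars $c_\sigma$, its lower message has the form
$$
\mathbf m_\downarrow(\sigma)=c_\sigma\sum_{\delta\prec\sigma}\ \sum_{\tau\succ\delta,\ \tau\ne\sigma}\psi_\downarrow(\mathbf h_\tau,\mathbf h_\delta).\tag{1}
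$$
The other messages are unrestricted.

SIN and CIN have no lower message, and that of CIN++ has the form (1) (Taha et al., 2025, Appendix F.5). All three are therefore separable at inference time.

### 2.2 Transfer Across a Cut

A *cut* is a partition of the vertices into sets $X$ and $Y$. Its *edges* are the edges of $G$ between the two sets, and $m$ denotes their number.

**Definition 2.2 (Transfer).** Choose $N$ input coordinates at vertices of $X$ and $N$ output coordinates at vertices of $Y$, and fix all other inputs. The model then defines a map $F:[-1,1]^N\to\mathbb R^N$. It *transfers $N$ numbers* if some such choice gives $\|F(x)-x\|_\infty<1$ for all $x$.

This is a weak requirement, since always answering zero has error at most $1$.

> **Takeaway Message 1 (Setting).** The transfer task refers only to the original vertices, so it compares a graph with its lifts directly.

## 3 Oversquashing Across a Cut

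Throughout, $w\ge2$ is an integer with $m\le\binom w2$, and
$$
\Phi_k(w)=\sum_{j=0}^k\binom wj .
$$

### 3.1 Separator Analysis

Call two cliques *near* if each has at most one vertex outside the other, and either they intersect or their union is a clique. A simplex reads only simplices near it.

**Lemma 3.1 (Kruskal–Katona Bound for Cuts).** *Let $k\ge2$, and let $(X,Y)$ be a cut with at most $\binom w2$ edges. Among the cliques with at most $k$ vertices, there are disjoint families $\mathcal Z$ and $\mathcal D$ such that:*

1. *$|\mathcal Z|\le61\,\Phi_k(w)$.*
2. *Every member of $\mathcal D$ meets $Y$. Every clique in $Y$ with at most $k$ vertices belongs to $\mathcal D$, or is a single vertex in $\mathcal Z$.*
3. *Every clique with at most $k$ vertices that is near a member of $\mathcal D$ belongs to $\mathcal D\cup\mathcal Z$.*

The proof is in Appendix B.1. By the Kruskal–Katona theorem, a graph with $\binom w2$ edges in total has at most $\binom wj$ cliques of size $j\ge2$. Lemma 3.1 obtains a separator of this order while restricting only the edges of the cut.

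### 3.2 The Impact of Width, Depth and Dimension

From now on, put
$$
k=d\ \text{ for separable models},\qquad k=d+1\ \text{ for general models}.
$$

**Theorem 3.2 (Cut Bound).** *Let $d\ge2$, and let $(X,Y)$ be a cut of $G$ with at most $\binom w2$ edges. A model of width $p$ and depth $T$ on $\mathcal K_d(G)$ transfers at most*
$$
184\,pT\,\Phi_k(w)
$$
*numbers. If its message and update functions are differentiable, the same bound holds for the rank of the Jacobian of all final features inside $Y$ with respect to all inputs in $X$.*

**Theorem 3.3 (Optimality).** *Let $d,w,p\ge2$, $k\in\{d,d+1\}$ and $T\ge6\min(k,w)$. There are a connected graph, a cut with exactly $\binom w2$ edges, and a model of width $p$ and depth $T$ on its $d$-dimensional lift that transfers at least*
$$
\tfrac1{16}\,pT\,\Phi_k(w)
$$
*numbers without error. For $k=d$ the model is separable.*

The proofs are in Appendix B.2. For the widths and depths of Theorem 3.3, the maximum transfer across cuts with at most $m$ edges, divided by $pT$, is as follows.

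| Lift | Separable models | General models |
|---|---|---|
| Dimension $2$ | $\Theta(m)$ | $\Theta(m^{3/2})$ |
| Fixed dimension $d\ge2$ | $\Theta(m^{d/2})$ | $\Theta(m^{(d+1)/2})$ |
| Full clique complex | $\Theta(2^{\sqrt{2m}})$ | $\Theta(2^{\sqrt{2m}})$ |

The first entry covers the two-dimensional SIN, CIN and CIN++ models tested by Taha et al. on clique lifts. To transfer $N$ numbers they need $pT=\Omega(N/m)$, just as graph networks do. Unrestricted lower messages are worth exactly one more dimension.

**Remark 3.4 (Leading Constant).** For general models, fix $k=d+1$ and let $p,T,w\to\infty$. The maximum transfer divided by $pT\binom wk$ lies between $1-o(1)$ and $1+O((\log k)^2/k)+o(1)$.

### 3.3 Sensitivity Analysis

Now suppose that the model uses mean aggregation, with empty means equal to zero. Suppose also that the Jacobians of the update and message functions in each argument have induced $1$-norm at most $\alpha$ and $\beta$, respectively. The influence matrix of Taha et al., with the identity relation included as in their Appendix H, acts by
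$$
(\tilde{\mathbf A}h)_\sigma=h_\sigma+\operatorname*{mean}_{\tau\prec\sigma}h_\tau+\operatorname*{mean}_{\tau\succ\sigma}h_\tau+\operatorname*{mean}_{\tau\text{ lower}}(h_\tau+h_{\sigma\cap\tau})+\operatorname*{mean}_{\tau\text{ upper}}(h_\tau+h_{\sigma\cup\tau}).
$$
Let $\gamma\le7$ be its largest row sum, and let $\mathbf B=\gamma\mathbf I+\tilde{\mathbf A}$. Their Lemma 3.2 states that
$$
\big\|\partial\mathbf h^{(T)}_\sigma/\partial\mathbf h^{(0)}_\tau\big\|_1\le(\alpha\beta)^T(\mathbf B^T)_{\sigma,\tau}.\tag{2}
$$
We turn this into a bound in terms of the original graph. Separability is not needed.

**Theorem 3.5 (Sensitivity Across a Cut).** *Consider such a model on $\mathcal K_d(G)$ with $d\ge2$, and a cut with at most $\binom w2$ edges. For distinct simplices $\tau_1,\dots,\tau_N\subseteq X$ and distinct simplices $\sigma_1,\dots,\sigma_N\subseteq Y$,*
$$
\sum_{i=1}^N\Big\|\frac{\partial\mathbf h^{(T)}_{\sigma_i}}{\partial\mathbf h^{(0)}_{\tau_i}}\Big\|_1\le183\,T\,(2\alpha\beta\gamma)^T\,\Phi_d(w).
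$$

For fixed $d,T,\alpha,\beta$, the average sensitivity of the $N$ pairs is thus $O(m^{d/2}/N)$. The exponent is attained by a linear model that uses no positional information.

**Proposition 3.6 (A Linear Example).** *For $d,n\ge2$, there are a graph and a cut with $\binom d2n^2+dn$ edges, together with $n^d$ disjoint pairs of vertices $u_z\in X$, $v_z\in Y$, with the following properties. Run the scalar model $h^{(t+1)}=m_{\mathcal B}+m_{\mathcal C}$ on the $d$-dimensional lift for $T=4d+2$ layers, where the messages are the means of the face and coface features.*

1. *For every $z$, $\ \partial h^{(T)}_{v_z}/\partial h^{(0)}_{u_z}\ge(d+1)^{-T}$.*
2. *Give the $u_z$ independent inputs of mean zero and variance one, and give all other vertices input zero. For a common scale $\theta\ge(d+1)^{-T}$, the outputs $h^{(T)}_{v_z}/\theta$ recover these inputs with mean squared error $O_d(1/n)$.*

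Both proofs are in Appendix B.3.

> **Takeaway Message 2 (Theoretical).** Up to an absolute constant, a lifted cut with $\binom w2$ edges provides at most as many channels as a $w$-clique has subsets of size at most $k$. Some graphs attain this.

## 4 Rewiring and Ring Lifts

Algorithm 1 of Taha et al. rewires a lifted graph by adding a binary relation between its simplices. The next result holds however these edges are selected.

**Corollary 4.1 (Rewiring Budget).** *In the setting of Theorem 3.2, after relational rewiring with $q$ edges a model transfers at most $pT(184\,\Phi_k(w)+2q)$ numbers.*

*Moreover, for the parameters of Theorem 3.3, there are a connected graph and a transfer task that becomes solvable after adding fewer than $\binom w2$ edges before lifting. At the same width and depth, solving it by rewiring after lifting requires $q\ge\Phi_k(w)/32-368$.*

For fixed $d$, matching $b$ edges added before lifting can therefore take $\Omega(b^{k/2})$ edges afterwards.

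The *ring lift* with parameter $L$ has the vertices, the edges and the chordless cycles of length at most $L$ as cells (Bodnar et al., 2021a). The faces of a ring are its edges. Lower and upper messages have one term for each neighbor and each shared face or coface. Initial features and separability are defined as before.

**Proposition 4.2 (Ring Lifts).** *Consider separable models on ring lifts.*

1. *For $L\in\{4,5\}$, a model transfers at most $10\,pTm^2$ numbers across a cut with $m$ edges. This is optimal up to an absolute constant for $m,p\ge2$ and $T\ge8$.*
2. *For $L\ge6$ and every $N$, some model of width $2$ and depth $3$ transfers $N$ numbers across a two-edge cut of some graph.*

The case $L=3$ is the two-dimensional clique lift. The proofs are in Appendix B.4.

> **Takeaway Message 3 (Practical).** For $k\ge3$, rewiring before lifting can be polynomially cheaper than rewiring afterwards. Rings of length six can bypass a bottleneck altogether.

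## 5 Discussion and Conclusions

We have determined, up to absolute constants, how much a cut of a given size can carry after clique lifting, for the widths and depths of Theorem 3.3. This gives one precise answer to the comparison question of Taha et al. (2025).

The bounds are extremal over graphs, so they do not say that triangles never help. In Proposition 3.6 with $d=2$, the lift serves $n^2$ pairs, although $2n$ vertices separate them in the graph. For separable models, triangles can exploit the edges of a cut but cannot do better than a constant per edge.

The models in Theorem 3.3 use positional labels and message functions tailored to the graph. We do not claim that they are learnable, or that each named architecture attains the bound. Theorem 3.5 is shown to be optimal in $m$ only, and its best dependence on $T$ remains open.

## Appendix A: Related Work

**Cut Bounds.** The closest earlier result is that of Loukas (2020), who bounds the communication capacity of a graph network by cut size, width and depth. Alon & Yahav (2021) and Mishayev et al. (2025) obtain width lower bounds by counting the states of bottleneck vertices. We use the same principle of recording everything that crosses a separator. Applied to the simplices that straddle the cut, it gives order $m^d$ in dimension $d$, and a bound exponential in $m$ for the full complex. Our contribution is the optimal separator and the matching constructions. We know of no earlier sharp cut bound for clique or ring lifts.

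**Topological Networks.** Bodnar et al. (2021b) show that lower adjacency can be dropped without weakening the simplicial Weisfeiler–Lehman test. Baris (2026) simulates all four relations using faces and cofaces alone, assuming bounded Hasse degree and incidence labels. Our results show that, without a degree bound, lower adjacency changes the required width by a polynomial factor. Papillon et al. (2026) relate structural measures of lifts to performance empirically.

**Tools.** Lemma 3.1 is an analogue of the theorem of Kruskal (1963) and Katona (1968), but does not use it. Choosing an extremal partial sum is the device behind the cycle lemma (Dvoretzky & Motzkin, 1947). The Borsuk–Ulam argument is standard for nonlinear widths (DeVore et al., 1989). The case $d=2$ echoes a familiar fact in distributed computing: in any cut, one side is incident to all three edges of a given triangle (see, e.g., Drucker et al., 2014).

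## Appendix B: Proofs

### B.1 Proof for Section 3.1

We use the Tomić–Weyl inequality (Marshall et al., 2011, Chapter 4). Let $(a_i)$ and $(b_i)$ be nonincreasing sequences of the same finite length, with every initial sum of $(a_i)$ at most the corresponding sum of $(b_i)$. Then $\sum g(a_i)\le\sum g(b_i)$ for every nondecreasing convex function $g$.

**Proof of Lemma 3.1.** Fix an integer $W>w$, to be chosen in Step 4. By adding isolated vertices, we may assume $|X|\ge W$.

*Step 1: Heavy vertices.* Order $X$ as $x_1,x_2,\dots$ so that the numbers $a_i$ of neighbors in $Y$ are nonincreasing. Let $b_i=\max(W-i,0)$, and choose $r\ge0$ to maximize
$$
E(r)=\sum_{i\le r}(a_i-b_i).
$$
We have $E(r)\ge E(0)=0$, whereas $E(s)\le m-\binom W2<0$ for $s\ge W-1$. Hence $r\le W-2$. Maximality gives
$$
\sum_{r<i\le s}a_i\le\sum_{r<i\le s}b_i\qquad\text{for all }s>r.\tag{3}
$$
Also, $E(r)\ge0$ implies $\sum_{i\le r}b_i\le m$, that is,
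$$
\binom{W-r}2\ge\binom W2-m\ge\binom W2-\binom w2.\tag{4}
$$
Call $x_1,\dots,x_r$ *heavy* and the other vertices of $X$ *light*.

*Step 2: The families.* Among cliques with at most $k$ vertices, define:

- $\mathcal Z_1$: those with exactly one light vertex and at least one vertex in $Y$;
- $\mathcal Z_2$: those consisting of heavy vertices only;
- $\mathcal Z_3$: those with no light vertex and exactly one vertex in $Y$, this vertex being an endpoint of a cut edge.

Let $\mathcal Z$ be their union. Let $\mathcal D$ consist of the remaining cliques with no light vertex. Thus a member of $\mathcal D$ either has at least two vertices in $Y$, or is a single vertex of $Y$ on no cut edge. Property 2 follows.

Let $\tau$ have at most $k$ vertices and be near $\sigma\in\mathcal D$. If $\sigma$ has at least two vertices in $Y$, then $\tau$ meets $Y$ and has at most one light vertex. So $\tau$ lies in $\mathcal Z_1$ or has no light vertex. If $\sigma$ is a vertex on no cut edge, then $\tau\subseteq Y$. In both cases $\tau\in\mathcal D\cup\mathcal Z$, which is property 3.

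*Step 3: Counting by size.* For $j\ge2$, put
$$
g(t)=\binom{r+t}{j-1}-\binom r{j-1}.
$$
At most $g(a_i)$ members of $\mathcal Z_1$ of size $j$ have light vertex $x_i$. Indeed, their other vertices are heavy or are neighbors of $x_i$ in $Y$, and they are not all heavy.

The differences $g(t+1)-g(t)=\binom{r+t}{j-2}$ are nonnegative and nondecreasing, so the piecewise linear extension of $g$ is nondecreasing and convex. By (3), the Tomić–Weyl inequality and $g(0)=0$,
$$
\sum_{i>r}g(a_i)\le\sum_{i>r}g(b_i)\le\sum_{t=0}^{W-r-1}\binom{r+t}{j-1}=\binom Wj-\binom rj.
$$
The family $\mathcal Z_2$ has at most $\binom rj$ members of size $j$, and $\mathcal Z_1$ contains no single vertices. Therefore
$$
|\mathcal Z_1\cup\mathcal Z_2|\le\Phi_k(W).\tag{5}
$$

The family $\mathcal Z_3$ contains at most $m$ single vertices. Let $e_y\le r$ be the number of heavy neighbors of $y\in Y$, so that $\sum_y e_y\le m$. For $j\ge2$, the number of members of $\mathcal Z_3$ of size $j$ is at most
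$$
\sum_y\binom{e_y}{j-1}\le\frac m{j-1}\binom r{j-2}.\tag{6}
$$

*Step 4: Summing.* Take $W=w+\lceil w/k\rceil$. By Step 3, no member of $\mathcal Z$ has more than $W$ vertices. For $k\ge w+1$, none of $W$, $\mathcal Z$ and $\Phi_k(w)$ depends on $k$. We may therefore assume $k\le w+1\le W$.

By (4), $\binom{W-r}2\ge w(W-w)\ge 2m/k$. Using Vandermonde's identity, the right side of (6) is at most
$$
\frac k{2(j-1)}\binom{W-r}2\binom r{j-2}\le\frac k{2(j-1)}\binom Wj\le\frac{3k}{2(j+1)}\binom Wj.
$$
On $0\le j\le k$, the ratio $\binom Wj/\binom kj$ is nondecreasing and $1/(j+1)$ is decreasing. Chebyshev's sum inequality with weights $2^{-k}\binom kj$ gives
$$
\sum_{j=0}^k\frac1{j+1}\binom Wj\le\Phi_k(W)\sum_{j=0}^k\frac{2^{-k}}{j+1}\binom kj\le\frac{2\,\Phi_k(W)}{k+1}.
$$
Hence $|\mathcal Z_3|\le m+3\Phi_k(W)$, and $|\mathcal Z|\le m+4\Phi_k(W)$.

It remains to compare $W$ with $w$. For $n\ge w$ we have $\Phi_k(n+1)=\Phi_k(n)+\Phi_{k-1}(n)$ and
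$$
\Phi_{k-1}(n)\le\min(1,2k/n)\,\Phi_k(n).
$$
The inequality is clear if $2k\ge n$. Otherwise it follows by summing $\binom n{j-1}=\frac j{n-j+1}\binom nj\le\frac{2k}n\binom nj$ over $1\le j\le k$. Since $W-w-1\le w/k$,
$$
\Phi_k(W)\le2\,(1+2k/w)^{w/k}\,\Phi_k(w)\le2e^2\,\Phi_k(w).
$$
Finally $m\le\Phi_k(w)$, so $|\mathcal Z|\le(8e^2+1)\Phi_k(w)\le61\,\Phi_k(w)$. ∎

### B.2 Proofs for Section 3.2

**Lemma B.1 (Transcript).** *In the setting of Theorem 3.2, allow arbitrary initial features. There are a family $\mathcal D'$ of simplices meeting $Y$ and a list of at most $183\,pT\Phi_k(w)$ numbers, called the transcript, such that:*

- *the transcript is a continuous function of the initial features;*
- *the final features inside $Y$ are a function of the transcript and the initial features on $\mathcal D'$.*

*Both functions are differentiable, or linear, if the message and update functions are.*

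*Proof.* Take $\mathcal Z,\mathcal D$ from Lemma 3.1. Record $\mathbf h^{(t)}_\zeta$ for all $\zeta\in\mathcal Z$ and $0\le t\le T$.

For general models, $k=d+1$ and we put $\mathcal D'=\mathcal D$. By property 3, the features on $\mathcal D$ can be computed layer by layer from the record.

For separable models, $k=d$. Let $\mathcal D'$ consist of $\mathcal D$ and the top simplices, those with $d+1$ vertices, that have a face in $\mathcal D$. For each simplex $\delta$ with $d$ vertices, put
$$
S^{(t)}_\delta=\sum_{\tau\succ\delta}\psi_\downarrow(\mathbf h^{(t)}_\tau,\mathbf h^{(t)}_\delta).
$$
Record these sums as well, for $\delta\in\mathcal Z$ and $t<T$.

A member of $\mathcal D$ reads only members of $\mathcal D\cup\mathcal Z$ and its own top cofaces, which lie in $\mathcal D'$. A top simplex $\rho\in\mathcal D'$ has no cofaces and no upper neighbors. Its faces are pairwise near, so they all lie in $\mathcal D\cup\mathcal Z$. By (1), its lower message is
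$$
c_\rho\sum_{\delta\prec\rho}\big(S^{(t)}_\delta-\psi_\downarrow(\mathbf h^{(t)}_\rho,\mathbf h^{(t)}_\delta)\big).\tag{7}
$$
If $\delta\in\mathcal Z$, then $S^{(t)}_\delta$ is recorded. If $\delta\in\mathcal D$, then all its cofaces lie in $\mathcal D'$, so $S^{(t)}_\delta$ can be computed. The features on $\mathcal D'$ can thus again be computed layer by layer.

In both cases, property 2 and $d\ge2$ show that every simplex inside $Y$ lies in $\mathcal D'\cup\mathcal Z$. The record has length at most $(2T+1)p|\mathcal Z|\le183\,pT\Phi_k(w)$. All maps used are built from the model's functions by composition and linear combination. ∎

**Proof of Theorem 3.2.** If a simplex meets $Y$, each of its vertices in $X$ is an endpoint of a cut edge. Append the inputs at these endpoints to the transcript. This adds at most $pm\le p\Phi_k(w)$ numbers.

With the inputs on $Y$ fixed, the final features inside $Y$ now factor through a continuous map $\Lambda$ into $\mathbb R^R$, where $R\le184\,pT\Phi_k(w)$. In the differentiable case, the chain rule gives the rank bound.

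Suppose that the model transfers $N>R$ numbers. The Borsuk–Ulam theorem gives a point $x$ on the boundary of $[-1,1]^N$ with $\Lambda(x)=\Lambda(-x)$. Then $F(x)=F(-x)$, so
$$
2=\|2x\|_\infty\le\|F(x)-x\|_\infty+\|F(-x)+x\|_\infty<2,
$$
a contradiction. ∎

A *route* is a sequence of distinct cells in which consecutive cells are related by one of the four adjacencies.

**Lemma B.2 (Routing).** *Let $p\ge2$, and consider pairwise disjoint routes in a clique or ring lift. There are a choice of the first input coordinates and a model of width $p$ that moves the other $p-1$ coordinates one step along every route at each layer. The model uses only the adjacencies used by the routes.*

*Proof.* Choose the first input coordinates to be linearly independent over $\mathbb Q$. Distinct cells have distinct vertex sets, so their first coordinates are distinct. We use these as labels.

For each step of a route, select one tuple of the corresponding relation that witnesses it. For each relation, choose a polynomial in the labels that equals $1$ on its selected tuples and $0$ on its finitely many other tuples. The message is this polynomial times the last $p-1$ coordinates of the sender. Use sum aggregation, and let the update keep the label and add the messages. ∎

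**Proof of Theorem 3.3.** Put $n=w-1$. Start with vertices $1,\dots,2n$, joined when they differ by at most $n$. Place the first $n$ in $X$ and the others in $Y$. The cut has $1+\dots+n=\binom w2$ edges.

For each set $S=\{s_1<\dots<s_j\}\subseteq\{1,\dots,n\}$ with $1\le j\le k$, add a vertex $u_S\in X$ joined to $S$ and a vertex $v_S\in Y$ joined to $S+n$. In the sequence
$$
u_S,\ s_1,\dots,s_j,\ s_1+n,\dots,s_j+n,\ v_S,
$$
any $j+1$ consecutive entries form a clique.

Build a route as follows. Grow the initial segment of the sequence from length $1$ to length $j$. Slide this block to the end, one position at a time. Then shrink it to $\{v_S\}$. Consecutive blocks are upper adjacent if $j\le d$, and lower adjacent if $j=d+1$. The route has $(j-1)+(j+2)+(j-1)=3j$ steps.

Each of its cells contains $u_S$ or $v_S$, or has residue set exactly $S$ modulo $n$. Routes for different sets are therefore disjoint.

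Attach a path of $T-3j$ new vertices to each of $u_S$ and $v_S$, on the same side of the cut, and extend the route along both paths. Apply Lemma B.2. After $T$ layers, the values at the first $T-3j+1$ vertices of the route have reached its last $T-3j+1$ vertices. Here $T-3j+1\ge T/2$.

The number of routes is $\Phi_k(w-1)-1\ge\Phi_k(w)/4$, and $p-1\ge p/2$. Multiplying gives the bound. For $k=d$, no lower message is used, so the model is separable. ∎

**Proof of Remark 3.4.** The construction transfers at least $(p-1)(T-3k+1)\binom{w-1}k$ numbers. For general models, the proof of Theorem 3.2 gives the upper bound $p(T+1)|\mathcal Z|+pm$.

Use Steps 1–3 of Appendix B.1 with $\eta=2(\ln k)/k$ and $W=\lceil w/\sqrt{1-\eta^2}\rceil$. By (4), $r\le(1-\eta+o(1))W$. Since $k\ge3$, we have $m=o(w^k)$, and (5) and (6) give
$$
|\mathcal Z|\le(1+o(1))\,(1-\eta^2)^{-k/2}\Big(1+\frac k2(1-\eta)^{k-2}\Big)\binom wk.
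$$
The two factors depending on $\eta$ are $1+O((\log k)^2/k)$ and $1+O(1/k)$. ∎

### B.3 Proofs for Section 3.3

**Proof of Theorem 3.5.** The recursion $h\mapsto\mathbf Bh$ is a linear model of width one. It is separable, with $\psi_\downarrow(h_\tau,h_\delta)=h_\tau+h_\delta$, whether or not the original model is.

A vector supported on $\tau_1,\dots,\tau_N$ vanishes on $\mathcal D'$. By Lemma B.1, the $N\times N$ matrix $M_{ij}=(\mathbf B^T)_{\sigma_i,\tau_j}$ therefore has rank at most $183\,T\Phi_d(w)$.

This matrix is nonnegative with row sums at most $(2\gamma)^T$, so its eigenvalues have modulus at most $(2\gamma)^T$. At most $\operatorname{rank}M$ of them are nonzero. Hence
$$
\operatorname{tr}M\le183\,T(2\gamma)^T\Phi_d(w),
$$
and (2) completes the proof. ∎

**Proof of Proposition 3.6.**

*The graph.* Take vertices $(i,a)$ with *level* $1\le i\le2d$ and *index* $1\le a\le n$. Join $(i,a)$ to $(j,b)$ if $0<|i-j|<d$, or if $|i-j|=d$ and $a=b$.

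For each $z\in\{1,\dots,n\}^d$, add two *terminals*. The terminal $u_z$ has level $0$ and is joined to all $(i,z_i)$. The terminal $v_z$ has level $2d+1$ and is joined to all $(d+i,z_i)$, where $1\le i\le d$. Let $X$ consist of levels $0,\dots,d$. The cut has $\binom d2n^2+dn$ edges.

The *tube* of $z$ consists of $u_z$, $v_z$ and their neighbors. It has one vertex on each level, and any $d+1$ consecutive levels form a clique. The group $(S_n)^d$ acts on the graph, with its $i$th factor permuting the indices on levels $i$ and $d+i$. It permutes the tubes transitively.

*Private simplices.* Every clique lies in a tube. Call it *private* if that tube is unique. This happens exactly when it contains a terminal or its levels cover all residues modulo $d$.

A private simplex has at most $d+1$ faces and at most $d$ cofaces. To check the latter, note first that a terminal has only $d$ neighbors. A private simplex without a terminal is either a top simplex or occupies $d$ consecutive levels. In the second case it can be extended only at the two adjoining levels, and the new vertex is forced.

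*Part 1.* Inside a tube, grow $\{u_z\}$ to the first top simplex in $d$ steps. Reach the last top simplex in $2(d+1)$ steps by alternately deleting the lowest vertex and adding the next one. Then shrink to $\{v_z\}$ in $d$ steps. This path has length $T$ and visits only private simplices, so each step has weight at least $1/(d+1)$. All other paths contribute nonnegatively.

*Part 2.* Let $J$ be the matrix mapping the inputs at the $u_z$ to the outputs at the $v_z$. Let $\mathcal W$ be the space of functions $f(z)$ whose sum over any one coordinate is zero. It has dimension $(n-1)^d$.

For inputs $f\in\mathcal W$, we claim that at every layer:

- every non-private simplex has value zero;
- a private simplex in tube $z$ has value $\kappa f(z)$, where $\kappa\ge0$ depends only on the layer and on its set of levels.

This holds initially. Suppose that it holds at one layer. The private faces and cofaces of a private simplex lie in the same tube, so the second statement persists by symmetry. A non-private simplex misses some residue $i$. The $i$th factor of $(S_n)^d$ fixes this simplex, and splits its private neighbors into orbits along which only $z_i$ varies. The values in each orbit sum to zero, so the first statement persists.

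It follows that $Jf=\theta f$ on $\mathcal W$. The path from Part 1 gives $\theta\ge(d+1)^{-T}$.

The matrix $J$ is nonnegative with row sums at most $2^T$. By transitivity, all its row and column sums are equal, so $\|J\|_2\le2^T$. The matrix $J/\theta-I$ has rank at most $n^d-(n-1)^d\le dn^{d-1}$. The mean squared error is therefore
$$
n^{-d}\,\|J/\theta-I\|_F^2\le\frac dn\,(2^T/\theta+1)^2=O_d(1/n).\qquad∎
$$

### B.4 Proofs for Section 4

**Proof of Corollary 4.1.** Add to the transcript the features of the at most $2q$ endpoints of new edges, at layers $0,\dots,T-1$. These determine all new messages, and the proof of Theorem 3.2 gives the first claim.

For the second claim, take the graph and task from Theorem 3.3 and delete all cut edges but one. Both sides are connected, so the graph remains connected. Restoring the deleted edges before lifting makes the task solvable. If instead we add $q$ edges after lifting, the first claim with $\Phi_k(2)=4$ forces $736+2q\ge\Phi_k(w)/16$. ∎

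**Proof of Proposition 4.2.**

*Upper bound in Part 1.* Let $Q$ be the set of endpoints of cut edges. Let $\mathcal Z$ consist of the vertices and edges inside $Q$, so that $|\mathcal Z|\le2m+\binom{2m}2\le3m^2$. Let $\mathcal D'$ consist of all other cells that avoid $X\setminus Q$.

A ring through a vertex of $Y\setminus Q$ has at least three vertices in $Y$, and the same holds for $X$. Since $L\le5$, no ring meets both $Y\setminus Q$ and $X\setminus Q$.

Every vertex or edge in $\mathcal D'$ lies inside $Y$ and meets $Y\setminus Q$. It therefore reads only cells in $\mathcal D'\cup\mathcal Z$, and all rings through such an edge lie in $\mathcal D'$. A ring in $\mathcal D'$ has all its edges in $\mathcal D'\cup\mathcal Z$, and its lower message is given by (7).

As in Lemma B.1, it suffices to record the features on $\mathcal Z$, the sums $S_\delta^{(t)}$ for edges $\delta\in\mathcal Z$, and the inputs on $Q\cap X$. This is at most $9pTm^2+pm\le10pTm^2$ numbers. The Borsuk–Ulam argument applies unchanged.

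*Lower bound in Part 1.* Take cliques on $x_1,\dots,x_m$ and on $y_1,\dots,y_m$, with cut edges $x_iy_i$. For $i<j$, add $u_{ij}$ joined to $x_i,x_j$ and $v_{ij}$ joined to $y_i,y_j$. The routes
$$
u_{ij},\quad u_{ij}x_i,\quad x_ix_j,\quad y_iy_j,\quad y_iv_{ij},\quad v_{ij}
$$
are disjoint. Their three middle steps are upper adjacencies, through a triangle, a chordless square and a triangle. Attach paths as in Theorem 3.3. Lemma B.2 then transfers $(p-1)(T-4)\binom m2\ge pTm^2/16$ numbers.

*Part 2.* Join $u_1,\dots,u_N$ to two nonadjacent vertices $x,x'$, and join $v_1,\dots,v_N$ to two nonadjacent vertices $y,y'$. Add the cut edges $xy$ and $x'y'$. For each $i$, the cycle $u_i,x,y,v_i,y',x'$ is chordless, so the edges $u_ix$ and $yv_i$ are upper adjacent. The $N$ routes
$$
u_i,\quad u_ix,\quad yv_i,\quad v_i
$$
are disjoint, have three steps, and use no lower adjacency. Lemma B.2 with $p=2$ completes the proof. ∎
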